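# Robust estimation in a stream: Every outlier costs memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a data stream which is read once and is too long to be stored. The sample mean can be computed in this model, while the sample median cannot. We show that switching to another robust estimator does not help. Let $T$ be any estimator of location which does not depend on the order of the $n$ observations and commutes with shifts and positive rescalings. Suppose that $m$ outliers cannot push $T$ outside the range of the other observations by more than $B$ times the length of that range. We prove that a one-pass algorithm, even a randomized one, which evaluates $T$ with error $2^{-L}$ on $L$-bit rational data needs $\Omega(m/\log^{10}(nB))-1$ bits of memory, provided that $L\ge C\log^5(nB)$. No continuity or functional form of $T$ is assumed. For polynomially bounded $B$ and polylogarithmic $L$, storing the $m+1$ smallest and $m+1$ largest observations is therefore optimal up to a polylogarithmic factor. The same bound holds for robust estimators of scale. On the positive side, two passes suffice for a location estimator with all these properties which tolerates any fixed fraction of outliers below one half. It is computed exactly, in memory polynomial in $L$ and $\log n$.

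## 1 Introduction

Černý [2] asked which statistical procedures can be carried out exactly when data arrive one by one and the memory is polylogarithmic in their number. He showed that least squares and many of its diagnostics can be, and that the sample median cannot (for the median, see also Munro and Paterson [14]). His positive examples are built from sums of products of the observations, so a single outlier can ruin them. His negative example is the standard protection against outliers.

This paper asks whether that is a coincidence. A lower bound for the median says little to an analyst who is willing to use a different estimator, perhaps one designed for streams. Such an analyst would usually make three demands: the estimate should not depend on the order of the records, it should not depend on the origin and unit of measurement, and it should resist outliers.

Any two of these demands can be met with little memory.

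- The mean and the midrange are order-invariant and equivariant, but not robust.
- The approximate median of Greenwald and Khanna [8] uses only comparisons. It is equivariant and robust, but depends on the order. The remedian of Rousseeuw and Bassett [17] also depends on the order.
- The approximate median of Ganguly and Majumder [6] is deterministic and depends only on the frequencies of the values. It is order-invariant and robust, but is tied to a fixed integer grid.

Our main result is that *the three demands together require memory nearly linear in the number of outliers tolerated*. Robustness is understood with a uniform bound on the bias, and computation is to a polylogarithmic number of digits; see Section 2. In particular, no estimator which meets these demands for a constant fraction of outliers, with polynomially bounded bias, is computable in the model of [2].

The estimator is arbitrary, so the proof cannot use a formula for it. We are not aware of an earlier memory lower bound for this whole class. Our setting is related to pseudo-deterministic streaming [7], where an algorithm must return a canonical answer. There, however, an approximate median is easy by [6], so the hardness proved here depends on equivariance. Chien, Ligett and McGregor [4] study a different task, the estimation of robust population quantities from independent samples. Chen and Cherapanamjeri [3] prove a statistical, rather than computational, cost of affine equivariance.

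Several ingredients of the proof have precedents. We study a smoothed version of Hampel's influence function [9]. Linear structure has been extracted from streaming algorithms with deletions or modular updates in [10, 11]; our streams have insertions only. We also use self-correction in the spirit of [1], and a determinant version of the conditioning argument in [16].

## 2 Computational model and robust estimators

### 2.1 Formal definition

A dataset is a sequence $X=(x_1,\dots,x_n)$ of rational numbers, $n\ge2$. Logarithms are binary.

An algorithm *computes $T$ with word length $L$ and memory $S$* if the following holds.

(i) It reads $x_1,\dots,x_n$ once, in this order, and retains at most $S$ bits after each data point.

(ii) For every dataset whose entries have bit size at most $L$, its output, obtained from its final state, is within $2^{-L}$ of $T(X)$ with probability at least $2/3$.

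The algorithm may know $n$, $L$ and the current position in the stream. It has free access to a random string and may perform arbitrary computations between data points. This includes the exact deterministic algorithms of [2], for which $S$ is bounded by a polynomial in $L$ and $\log n$.

### 2.2 Estimators of location and scale

A function $T:\mathbb Q^n\to\mathbb R$ is *symmetric* if it is invariant under permutations of the data. It is an *estimator of location* if $T(aX+b)=aT(X)+b$ for all rational $a>0$ and $b$. It is an *estimator of scale* if $T(aX+b)=aT(X)$ for all such $a,b$.

Let $m<n/2$ and $B\ge0$ be integers. An estimator of location is *$(m,B)$-robust* if
$$
\text{at least } n-m \text{ data points lie in }[u,u+w]\quad\Longrightarrow\quad T(X)\in[u-Bw,\;u+(B+1)w].
$$
This is the usual breakdown requirement [5] with a uniform bound on the bias. The median, trimmed and Winsorized means, and the Hodges–Lehmann estimator satisfy it with $B=0$ and $m$ proportional to $n$.

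An estimator of scale is *$(m,B)$-robust*, for $B\ge1$, if it neither explodes nor implodes:

- if at least $n-m$ points lie in an interval of length $w$, then $T(X)\le Bw$;
- if no closed interval of length $w$ contains more than $n/2$ points, then $T(X)\ge w/B$.

The median absolute deviation is an example, with $B=4$.

### 2.3 A simple example: trimming

The midpoint of the $(m+1)$-th smallest and the $(m+1)$-th largest observation is a symmetric $(m,0)$-robust estimator of location. Keeping the $2m+2$ extreme observations computes it exactly in $O((m+1)L+\log n)$ bits.

**Remark 1.** Sums and extremes are not the only summaries compatible with equivariance. For integer data, let $g$ be the greatest common divisor of their differences. The counts of $(x_i-\min X)/g$ modulo a prime are symmetric and affine invariant. They can also be maintained in one pass: use $x_1$ as a provisional origin, multiply the residues whenever $g$ decreases, and shift at the end. A general lower bound must cover such discontinuous constructions.

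## 3 Negative results

### 3.1 The main negative result

In the following statements $C$ is a sufficiently large absolute constant, $B\ge1$, and $L\ge C\log^5(nB)$.

**Theorem 3.1.** *If a symmetric $(m,B)$-robust estimator of location is computed with word length $L$ and memory $S$, then*
$$
m\le C\,(S+1)\log^{10}(nB). \tag{1}
$$

**Theorem 3.2.** *Inequality (1) also holds for every symmetric $(m,B)$-robust estimator of scale with $m\le n/4$ which is computed with word length $L$ and memory $S$.*

Taking $L=\lceil C\log^5(nB)\rceil$ gives the consequence for the model of [2].

**Corollary 3.3.** *Let $B\le n^{O(1)}$. A symmetric $(m,B)$-robust estimator of location which is computable in one pass with memory polynomial in $L$ and $\log n$ has $m\le\log^{O(1)}n$.*

The proof has four steps. Small memory forces linear relations among the influences of individual data values (Section 3.3). These relations extend the influence function from a small set of outliers to a long grid (Section 3.4). Equivariance makes the extension satisfy one recurrence at many different step lengths (Section 3.5). Such a function has almost equal averages on certain well-separated intervals (Section 3.6). The bulk of the data can then be moved from one interval to another without a noticeable change in the smoothed estimate, which contradicts robustness.

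### 3.2 Notation

Assume that $T$ satisfies the hypotheses of one of the theorems and that (1) fails. Put
$$
h=\lceil\log(nB^2)\rceil,\quad H=2^h,\quad \rho=37h,\quad A=2^{\rho(\rho+1)/2},\quad Z=AH^8,\quad W=A/H^8,
$$
$$
J=5\log Z,\qquad \delta=Z^{-4},\qquad r=2000J,\qquad \eta=8\rho r .
$$
Constants in $O(\cdot)$ are absolute and independent of $C$. We may therefore assume that $n$ is large and that each quantity of order $O((S+1)h^{10})$ below is smaller than $m$, hence smaller than $H$.

For $e\in\{0,\dots,\eta\}^{2\rho}$ define
$$
\lambda(e)=\prod_{j=1}^{\rho}(2^j)^{e_{j0}}(2^j+1)^{e_{j1}} .
$$
Each $\lambda(e)$ divides $Q=\lambda(\eta,\dots,\eta)$. Put $q=Q^2$, $U=Q^4Z^3$, and
$$
\Gamma=\Big\{\prod_{j=1}^\rho(2^j+\varepsilon_j):\varepsilon\in\{0,1\}^\rho\Big\}\subset[A,3A],\qquad
\Omega=\{qx:x\in\mathbb Z,\ |x|\le Z\}.
$$
We have $J,r=O(h^2)$ and $\log U=O(h^5)$. An *affine map* always means $x\mapsto ax+b$ with rational $a>0$ and $b$.

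Fix a 1-Lipschitz function $F:\mathbb R\to[0,1]$, to be specified in Section 3.7. A *design* is a set $\mathcal X$ of integers in $[-U,U]$, together with a vector $y\in\mathbb R^{\mathcal X}$ such that
$$
y_x\ge2J^2\quad(x\in\mathcal X),\qquad \sum_x y_x\le n-J^2|\mathcal X|.
$$

Call $N\in\mathbb Z^{\mathcal X}$ *feasible* if $N\ge0$ and $\sum_xN_x\le n$. Let $X(N)$ consist of $N_x$ copies of each $x$, padded with zeros to length $n$. Put $f(N)=F(T(X(N)))$ for feasible $N$, and $f(N)=0$ otherwise. With $\sigma=4J$ and a standard Gaussian vector $\xi$, define
$$
\Phi(y)=\mathbb E\,f(\lfloor y+\sigma\xi\rfloor),
$$
where rounding is coordinatewise. The function $\Phi$ is smooth. Its gradient
$$
\psi(x)=\frac{\partial\Phi}{\partial y_x}=\frac1\sigma\,\mathbb E\big[f(\lfloor y+\sigma\xi\rfloor)\,\xi_x\big],\qquad x\in\mathcal X,
$$
is the *influence function* of the design. Note that $|\psi|\le1$.

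We will use the following tail bound. With probability at least $1-4^{-J}$, any given collection of at most $2n$ standard normal variables lies in $[-J/16,J/16]$. We call this the *regular event*.

### 3.3 Small memory forces linear relations

**Lemma 3.4.** *There are $K_0=O((S+1)J^2)$ and a map $D:\mathbb Q^{K_0}\to\mathbb R^{K_0}$ with the following properties. We have $\|D(\mathbf x)\|_\infty=1$ and $D(g\mathbf x)=D(\mathbf x)$ for every affine map $g$. For every design and every $\mathbf x\in\mathcal X^{K_0}$,*
$$
\Big|\sum_{k=1}^{K_0}D_k(\mathbf x)\,\psi(x_k)\Big|\le\delta. \tag{2}
$$

*Proof.* We define $D$ separately on each orbit of the affine maps. If two entries of the tuple coincide, take the difference of the corresponding unit vectors. If the orbit contains no tuple of integers in $[-U,U]$, the choice is arbitrary. Otherwise fix such a tuple $\mathbf x^*$, with distinct entries.

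Let $\Psi\subset\mathbb R^{K_0}$ consist of the vectors $(\psi(x_k))_k$, over all designs and all tuples $\mathbf x\in\mathcal X^{K_0}$ in this orbit. We show that a single short message about a Gaussian vector $z$ allows a receiver to estimate $\langle v,z\rangle$ accurately for any $v\in\Psi$.

*The message.* Run $O(J)$ independent copies of the algorithm and take the median of their outputs, so that the failure probability is at most $4^{-J}$. Let $z\in\mathbb R^{K_0}$ be standard Gaussian. For each $j=0,\dots,J$, the sender feeds
$$
J^2+j\lfloor z_k\rfloor\quad\text{copies of }x_k^*,\qquad k=1,\dots,K_0,
$$
to a separate run of the amplified algorithm. She records its state and the number of points fed. If a count is negative or their sum exceeds $n$, she records a fixed dummy value.

The whole message has $S'=O((S+1)J^2)$ bits, a bound independent of $K_0$. Set $K_0=S'+2$. The receiver gets the message, the random string and the fractional part $\{z\}=z-\lfloor z\rfloor$.

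*Completing the streams.* Fix a design and a tuple $\mathbf x$ in the orbit, and let $g\mathbf x=\mathbf x^*$. The slope of $g$ lies in $[1/(2U),2U]$, and the values of $g$ on $\mathcal X\cup\{0\}$ have bit size $O(\log U)\le L$.

For a fresh Gaussian vector $\xi$, define $N^{(j)}$ by
$$
N^{(j)}_{x_k}=\Big\lfloor y_{x_k}+jz_k+\sqrt{\sigma^2-j^2}\,\xi_{x_k}\Big\rfloor ,
$$
and $N^{(j)}_x=\lfloor y_x+\sigma\xi_x\rfloor$ at the other points. The number of copies of $g(x_k)$ still missing from the $j$-th stream is
$$
\Big\lfloor y_{x_k}+j\{z_k\}+\sqrt{\sigma^2-j^2}\,\xi_{x_k}\Big\rfloor-J^2,
$$
which the receiver knows. On the regular event for $(z,\xi)$, all counts are nonnegative and $N^{(j)}$ is feasible. He can then complete the stream, including its padding, to a permutation of $gX(N^{(j)})$.

By symmetry and equivariance he obtains $T(X(N^{(j)}))$ with error at most $2U2^{-L}\le4^{-J}$, unless the algorithm fails. He applies $F$, using the value 0 if the stream cannot be completed, and averages over $\xi$. This estimates
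$$
G_j(z)=\mathbb E_\xi f(N^{(j)})
$$
with mean absolute error at most $3\cdot4^{-J}$.

*Extracting the linear term.* Let $G(w)$ be the expectation of $f(\lfloor y+\sigma\xi\rfloor)$ given $(\xi_{x_k})_k=w$. Write $G=\sum_{i\ge0}P_i$ for its orthogonal decomposition into Hermite components of degree $i$. Then $\sum_i\mathbb E P_i(z)^2\le1$ and $P_1(z)=\sigma\sum_k\psi(x_k)z_k$. Gaussian noise with correlation $t$ multiplies the component of degree $i$ by $t^i$ [15, Chapter 11]. Hence
$$
G_j=\sum_{i\ge0}(j/\sigma)^iP_i .
$$

Put $\beta_j=(-1)^{j-1}\binom Jj/j$ for $1\le j\le J$, and $\beta_0=-\sum_{j\ge1}\beta_j$. These are the interpolation weights satisfying $\sum_j\beta_jp(j)=p'(0)$ for polynomials $p$ of degree at most $J$. Moreover, $\sum_{j\ge1}|\beta_j|\le2^J$.

In $\sum_j\beta_jG_j$, the linear component is therefore $\sum_k\psi(x_k)z_k$, and the other components of degree at most $J$ vanish. For $i>J$, the coefficient of $P_i$ has absolute value at most $2^J4^{-i}\le2^{-J}$. The receiver thus estimates $\sum_k\psi(x_k)z_k$ with mean absolute error at most
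$$
2^{J+1}\cdot3\cdot4^{-J}+2^{-J}=7\cdot2^{-J}.
$$
By linearity, the same holds for $\langle v,z\rangle$ for every $v\in\operatorname{conv}(\Psi\cup-\Psi)$.

*The relation.* Suppose that no vector $D$ satisfies (2) on this orbit. By separation, the closure of $\operatorname{conv}(\Psi\cup-\Psi)$ contains the $\ell_1$-ball of radius $\delta$. The convex hull itself then contains $\delta/2$ times each unit vector.

The receiver can now estimate each $z_k$ with mean absolute error at most $14/Z$. Knowing $\{z\}$, he recovers all of $\lfloor z\rfloor$ with probability at least $1-28K_0/Z\ge1/2$.

However, fix the random string and a value of the message. His guess is then a function of $\{z\}$. It is correct on a set of Lebesgue measure at most 1, whose Gaussian measure is at most $(2\pi)^{-K_0/2}\le2^{-K_0}$. Summing over messages bounds the success probability by $2^{S'-K_0}=1/4$, a contradiction. □

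### 3.4 Extending the influence function

Put $K=1000K_0$, $K'=1000K$ and $d=rK$. All three numbers are smaller than $H$.

Let $Y$ be a list of $K$ rationals. We say that $Y$ *determines* $x$ if some $K_0$-tuple, formed from $x$ and $K_0-1$ different positions of $Y$, has a $D$-coefficient of absolute value 1 at the position of $x$. Take the first such tuple in a fixed ordering of the index patterns and solve its relation for $x$. This gives $c_x^Y\in[-1,1]^K$ such that
$$
|\psi(x)-\langle c_x^Y,\psi(Y)\rangle|\le\delta \tag{3}
$$
for every design containing $x$ and $Y$. If $Y$ does not determine $x$, put $c_x^Y=0$. We have $c_{gx}^{gY}=c_x^Y$ for every affine map $g$.

Two elementary facts will be used.

(a) In any list of rationals, fewer than $K_0$ entries fail to be determined by the other entries. Otherwise, apply $D$ to $K_0$ such entries.

(b) In any list of vectors in $\mathbb R^{2K}$, at most $2K$ entries fail to be combinations of the others with coefficients in $[-1,1]$. Otherwise, take a linear dependence among $2K+1$ such entries and divide by its largest coefficient.

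A random *unit* is a pair of independent lists
$$
Y=\big(\lambda(e)(u_k-u_0)\big)_{k=1}^{K},\qquad
Y'=\big(Q\lambda(e')(u'_k-u'_0)\big)_{k=1}^{K'}. \tag{4}
$$
Here $e,e'$ are uniform in $\{1,\dots,\eta\}^{2\rho}$, each $u_k$ is uniform in $\{1,\dots,Q^3Z^3\}$, each $u'_k$ is uniform in $\{1,\dots,QZ^2\}$, and all are independent. The entries of both lists are integers in $[-U,U]$.

Translating a list amounts to shifting $u_0$ or $u'_0$. Consequently:

(c) Translation by a multiple of $Q$ of absolute value at most $Q^3Z^2$ changes the law of $Y$ by at most $1/Z$ in total variation. Translation by a point of $\Omega$ changes the law of $Y'$ by at most $1/Z$.

Given two units $i\ne j$, put $w_x=(c_x^{Y_i},c_x^{Y_j})$ if both $Y_i$ and $Y_j$ determine $x$, and $w_x=0$ otherwise. The ordered pair $(i,j)$ is *good at $x$* if both lists determine $x$, and $w_x$ is a combination of the vectors $w_t$, $t\in Y'_j$, with coefficients in $[-1,1]$. Otherwise it is *bad at $x$*.

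Suppose a design contains both units. By (3), the scalar product of $w_t$ with $(\psi(Y_i),-\psi(Y_j))$ is at most $2\delta$ in absolute value for each $t\in Y'_j$. At a point $x$ where the pair is good, we therefore have
$$
|\langle c_x^{Y_i},\psi(Y_i)\rangle-\langle c_x^{Y_j},\psi(Y_j)\rangle|\le2K'\delta. \tag{5}
$$
The point $x$ need not belong to the design.

**Lemma 3.5.** *For every $x\in\Omega$, a pair of independent units is bad at $x$ with probability at most $0.005$.*

*Proof.* By equivariance and (c), we may take $x=0$ at a cost of $3/Z$.

Translate $Y$ by $\lambda(e)u_0$. The event that $Y$ does not determine 0 becomes the event that the first of the exchangeable points $\lambda(e)u_0,\dots,\lambda(e)u_K$ is not determined by the others. By (a), its probability is at most $K_0/K$.

For the condition on $w_0$, condition on the parameters of $Y'_j$ and translate everything by $t=Q\lambda(e')u'_0$. By (c), replacing $(Y_i+t,Y_j+t)$ with $(Y_i,Y_j)$ costs at most $2/Z$. After this replacement the map $w$ is independent of the exchangeable points $Q\lambda(e')u'_k$, $0\le k\le K'$. By (b), the condition fails with probability at most $2K/K'$.

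The total is at most $2K_0/K+2K/K'+5/Z\le0.005$. □

A *block* $\mathcal B$ consists of $r$ units, independent when the block is random. For a rational $x$, let $i(x)$ be the first unit minimizing the number of units $j$ in this block for which $(i,j)$ is bad at $x$. Let $v_x^{\mathcal B}\in[-1,1]^d$ contain $c_x^{Y_{i(x)}}$ in its $i(x)$-th group of $K$ coordinates, and zeros elsewhere. This definition involves only $\mathcal B$, and
$$
v_{gx}^{g\mathcal B}=v_x^{\mathcal B}\quad\text{for every affine map }g. \tag{6}
$$
For a design containing $\mathcal B$, define the *extension*
$$
\varphi_{\mathcal B}(x)=\big\langle v_x^{\mathcal B},(\psi(Y_1),\dots,\psi(Y_r))\big\rangle,\qquad x\in\Omega .
$$
It satisfies $|\varphi_{\mathcal B}|\le K\le H$.

**Lemma 3.6.** *With probability at least $9/10$, two independent blocks $\mathcal B,\mathcal B'$ have the following property. For every design containing both blocks,*
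$$
|\varphi_{\mathcal B}(x)-\psi(x)|\le\delta\quad(x\in\mathcal X\cap\Omega),\qquad
\|\varphi_{\mathcal B}-\varphi_{\mathcal B'}\|_2\le Z^{-2}. \tag{7}
$$

*Proof.* McDiarmid's inequality [12] says that a function of $k$ independent variables, each of which can change its value by at most $c$, exceeds its mean by $s$ with probability at most $\exp(-2s^2/(kc^2))$.

Fix $x\in\Omega$. Among the $2r$ units, the expected number of ordered pairs bad at $x$ is at most $0.02r^2$. Changing one unit changes this number by at most $4r$. The number thus exceeds $0.1r^2$ with probability at most $e^{-0.0004r}\le Z^{-4}$. With probability at least $9/10$, it is at most $0.1r^2$ for all $x\in\Omega$ simultaneously.

In that case the selected unit in each block has at least $0.9r-1\ge r/2$ good partners within its block. In particular it determines $x$, which proves the first assertion by (3).

There are at least $r^2/4$ ordered pairs leading from the first set of partners to the second, so one of them is good. Three applications of (5) give $|\varphi_{\mathcal B}(x)-\varphi_{\mathcal B'}(x)|\le6K'\delta$. Finally, $6K'\delta\sqrt{|\Omega|}\le Z^{-2}$. □

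### 3.5 The extension satisfies a recurrence

The extension lies close to two independently chosen spaces of small dimension. We now show that it lies close to a small space chosen independently of both.

Let $V_{\mathcal B}$ be the $|\Omega|\times d$ matrix with rows $v_x^{\mathcal B}$. Put $\mu=Z^{-2}$ and $s=100dJ$.

**Lemma 3.7.** *There are blocks $\mathcal B,\mathcal B'$ such that, for every design containing them, (7) holds and the following is true. With probability at least $1/2$ over fresh independent blocks $\mathcal B_1,\dots,\mathcal B_s$, the vector $\varphi_{\mathcal B}$ is within Euclidean distance $3\mu$ of the span of the columns of $V_{\mathcal B_1},\dots,V_{\mathcal B_s}$.*

*Proof.* Put $\Sigma_{\mathcal B}=d\,V_{\mathcal B}V_{\mathcal B}^{\mathrm T}$. This matrix has rank at most $d$ and trace at most $Z^2$. Since $|\psi|\le1$, we have $\varphi_{\mathcal B}\varphi_{\mathcal B}^{\mathrm T}\preceq\Sigma_{\mathcal B}$.

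Define
$$
M_t=\mu^2I+\Sigma_{\mathcal B_1}+\dots+\Sigma_{\mathcal B_t},\qquad \ell_t=\mathbb E\ln\det M_t.
$$
The sequence $\ell_t$ is nondecreasing, and $\ell_1-\ell_0\le d\ln(1+Z^6)\le dJ$. By telescoping, there is $t<s$ with
$$
2\ell_{t+1}-\ell_t-\ell_{t+2}\le1/100. \tag{8}
$$

For positive semidefinite $P,P'$ put
$$
\Delta(P,P')=\ln\det(I+P)+\ln\det(I+P')-\ln\det(I+P+P').
$$
The last term minus the first equals $\ln\det\big(I+P'^{1/2}(I+P)^{-1}P'^{1/2}\big)$, where signs are omitted from both terms. That is,
$$
\Delta(P,P')=\ln\det(I+P')-\ln\det\big(I+P'^{1/2}(I+P)^{-1}P'^{1/2}\big).
$$
Thus $\Delta$ is nonnegative and nondecreasing in $P$, and by symmetry also in $P'$.

The left side of (8) is the expectation of
$$
\Delta_*=\Delta\big(M_t^{-1/2}\Sigma_{\mathcal B}M_t^{-1/2},\;M_t^{-1/2}\Sigma_{\mathcal B'}M_t^{-1/2}\big),
$$
with $\mathcal B,\mathcal B'$ independent of each other and of $M_t$. Two applications of Markov's inequality show that, with probability at least $9/10$ over $\mathcal B,\mathcal B'$, the conditional probability of $\Delta_*>1/5$ is at most $1/2$. Fix blocks with this property which also satisfy Lemma 3.6.

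Take a design containing them, and put $a=M_t^{-1/2}\varphi_{\mathcal B}$ and $a'=M_t^{-1/2}\varphi_{\mathcal B'}$. By (7), $\|a-a'\|\le1$. If $\|a\|\ge3$, monotonicity gives
$$
\Delta_*\ge\Delta(aa^{\mathrm T},a'a'^{\mathrm T})
\ge\frac{\langle a,a'\rangle^2}{(1+\|a\|^2)(1+\|a'\|^2)}
\ge\frac9{10}\cdot\frac4{17}>\frac15 .
$$
So $\|a\|<3$ with probability at least $1/2$. On the orthogonal complement of the columns of $V_{\mathcal B_1},\dots,V_{\mathcal B_t}$, the matrix $M_t$ equals $\mu^2I$. The component of $\varphi_{\mathcal B}$ in that complement therefore has norm at most $3\mu$. □

Fix these blocks from now on. For a design containing them, write $\varphi(x)=\varphi_{\mathcal B}(qx)$ for integers $|x|\le Z$. Put $R=H^3$.

**Lemma 3.8.** *For every such design there is a vector $a\in\mathbb R^R$ with $\|a\|_2=1$ such that*
$$
\Big|\sum_{k=0}^{R-1}a_k\,\varphi(\gamma k+t)\Big|\le3Z^{-2}
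\qquad(\gamma\in\Gamma,\ t\in\mathbb Z,\ |t|\le Z/2). \tag{9}
$$

*Proof.* Enlarge the parameter set in (4) by allowing the exponents to be 0, and by extending the ranges of $u_0$ and $u'_0$ by a fraction $1/Z$ of their lengths on each side. Let $\mathcal P$ be the resulting parameter set for a whole block.

Fix $\gamma,t$ and let $g(x)=\gamma x+qt$. Applying $g^{-1}$ to a list in (4) lowers $\rho$ of its exponents by one. It also shifts $u_0$ or $u'_0$ by an integer, within the enlarged range. The image of a random block is therefore parametrized by a uniform element of a subset $\mathcal P_g\subset\mathcal P$, and
$$
\frac{|\mathcal P_g|}{|\mathcal P|}=\big[(1+1/\eta)^{2\rho}(1+2/Z)\big]^{-2r}\ge\frac12 .
$$

Draw a batch of $4s$ independent uniform elements of $\mathcal P$. With probability at least $1/2$, at least $s$ of them lie in $\mathcal P_g$. Conditionally on this, the first $s$ such elements are independent and uniform in $\mathcal P_g$.

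For each block of the batch, form the matrix with rows $v_0,v_q,\dots,v_{q(R-1)}$. By (6) and Lemma 3.7, with probability at least $1/4$ the vector $(\varphi(\gamma k+t))_{k<R}$ is within $3\mu$ of the span of all their columns.

There are at most $Z^2$ choices of $(\gamma,t)$, and $(3/4)^J<Z^{-2}$. Hence some collection of $J$ batches works for all choices at once. Its columns span a space of dimension at most $4sJd=400d^2J^2<R$. Take a unit vector orthogonal to this space. □

### 3.6 The recurrence forces equal averages

**Lemma 3.9.** *Let $\varphi:\{-Z,\dots,Z\}\to[-H,H]$ satisfy (9) for a unit vector $a$. For every integer $1\le b\le H$,*
$$
\Big|\frac1W\sum_{x=0}^{W-1}\big(\varphi(x)-\varphi(x+bW)\big)\Big|\le2H^{-2}.
$$

*Proof.* We first approximate each $u\in[1,2]$ by the classical shift-and-add procedure [13]. Start with $p_0=1$. Put $p_j=p_{j-1}(1+2^{-j})$ if this does not exceed $u$, and $p_j=p_{j-1}$ otherwise. Induction gives $1\le u/p_j\le1+2^{-j}$. Thus $\gamma(u)=Ap_\rho$ belongs to $\Gamma$, and
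$$
|\gamma(u)-Au|\le2AH^{-37}.
$$

Write $\widehat a(\omega)=\sum_ka_ke^{2\pi ik\omega}$. The function $|\widehat a|^2$ has mean 1 over a period, is bounded by $R$, and has Lipschitz constant at most $4\pi R^2$. For $u$ uniform in $[1,2]$, put
$$
\chi(\omega)=\mathbb E\,|\widehat a(\gamma(u)\omega)|^2 .
$$
If $A|\omega|\ge1$, complete periods make up at least half of the range of $Au\omega$. Hence $\mathbb E|\widehat a(Au\omega)|^2\ge1/2$. If also $A|\omega|\le H^{30}$, replacing $Au$ by $\gamma(u)$ changes this expectation by at most $8\pi/H$. Therefore
$$
\chi(\omega)\ge1/4\qquad\text{for }1/A\le|\omega|\le H^{30}/A. \tag{10}
$$

Let $\tau_0$ be $1/W$ on $\{0,\dots,W-1\}$, $-1/W$ on its translate by $bW$, and zero elsewhere. We must bound $\langle\tau_0,\varphi\rangle$. Define finitely supported sequences $\tau_i$ by
$$
\widehat\tau_i=(1-\chi/R)^i\,\widehat\tau_0,\qquad 0\le i\le H^4 .
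$$
Each step enlarges the support by at most $3AR$ on each side. All supports thus have at most $7AH^7\le Z$ points. Also $\|\tau_i\|_2\le\|\tau_0\|_2\le1$, so $\|\tau_i\|_1\le\sqrt Z$.

Let $a_\gamma$ be the sequence with value $a_k$ at $\gamma k$, and let $\check a_\gamma$ be its reflection. Then
$$
\tau_i-\tau_{i+1}=R^{-1}\,\mathbb E\big[(\tau_i*\check a_{\gamma(u)})*a_{\gamma(u)}\big].
$$
This is a combination of translates of the $a_\gamma$ by integers $|t|\le4AH^7\le Z/2$. The absolute values of its coefficients sum to at most $\sqrt Z$. By (9),
$$
|\langle\tau_0-\tau_{H^4},\varphi\rangle|\le3H^4Z^{-3/2}\le H^{-2}. \tag{11}
$$

For $|\omega|\le1/2$ we have $|\widehat\tau_0(\omega)|\le\min\{2\pi bW|\omega|,\,1/(W|\omega|)\}$. Split Parseval's integral into frequencies below, inside and above the band in (10). This gives
$$
\|\tau_{H^4}\|_2^2\le\frac{8\pi^2H^{-14}}A+\frac2We^{-H/2}+\frac{2H^{-14}}A\le\frac{82H^{-14}}A .
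$$
By Cauchy–Schwarz, $\|\tau_{H^4}\|_1^2\le574H^{-7}\le H^{-6}$. Hence $|\langle\tau_{H^4},\varphi\rangle|\le H^{-2}$, and (11) completes the proof. □

### 3.7 Proof of Theorems 3.1 and 3.2

Let $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$.

- For location, take $b=2B+2$ and $F(x)=\operatorname{clip}(x/(qW)-B-1)$.
- For scale, take $b=B^2+B+1$ and $F(x)=\operatorname{clip}(x/(qW)-B)$.

In both cases $2b\le H$. For $c\in\{0,b,2b\}$ let
$$
I_c=\{qx:x\in\mathbb Z,\ cW\le x<(c+1)W\}\subset\Omega .
$$
The mean of the vectors $v_x^{\mathcal B}\in\mathbb R^d$ over $I_c$ lies in their convex hull. By Carathéodory's theorem, some probability vector $\alpha_c$, supported on at most $d+1$ points of $I_c$, has the same mean. For every design containing $\mathcal B$, the $\alpha_c$-average of $\varphi_{\mathcal B}$ then equals its uniform average over $I_c$.

Let $\mathcal X$ consist of the entries of $\mathcal B,\mathcal B'$ and the supports of the three vectors $\alpha_c$. Then $|\mathcal X|=O((S+1)h^6)$. Since (1) fails,
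$$
n':=n-3J^2|\mathcal X|\ge n-m.
$$
For each convex combination $\alpha$ of the three vectors, put $y_x^\alpha=2J^2+n'\alpha(x)$. The pair $(\mathcal X,y^\alpha)$ is a design.

Let $\psi$ be the influence function of any of these designs. By (7) and Lemmas 3.8 and 3.9, each $\langle\alpha_c,\psi\rangle$ is within $\delta+2H^{-2}$ of the average of $\varphi_{\mathcal B}$ over $I_0$. Integrating the gradient of $\Phi$ along the segment between two such designs gives
$$
|\Phi(y^\alpha)-\Phi(y^{\alpha'})|\le n(2\delta+4H^{-2})\le5/H. \tag{12}
$$

On the regular event, $N=\lfloor y^\alpha+\sigma\xi\rfloor$ is feasible and $N_x\ge n'\alpha(x)$ for every $x$. We apply robustness to $X(N)$ on this event.

*Location.* For $\alpha=\alpha_0$, at least $n-m$ points lie in $[0,qW]$. So $T\le(B+1)qW$ and $F(T)=0$. For $\alpha=\alpha_b$, at least $n-m$ points lie in $[bqW,(b+1)qW]$. So $T\ge(B+2)qW$ and $F(T)=1$.

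*Scale.* For $\alpha=\alpha_0$ we have $T\le BqW$, so $F(T)=0$. For $\alpha=(\alpha_0+\alpha_b+\alpha_{2b})/3$, an interval of length $(b-1)qW$ meets at most one of the sets $I_c$. It contains at most $n-2n'/3\le n/2$ points, because $m\le n/4$. Thus $T\ge(b-1)qW/B=(B+1)qW$ and $F(T)=1$.

In either case, one value of $\Phi$ is at most $4^{-J}$ and another is at least $1-4^{-J}$. This contradicts (12). □

## 4 Positive results: A second pass

The two-step regression procedures studied in [2] can be rearranged to use a single pass. For robust estimation, the second pass can be essential. The following construction applies the residue counters of [6] after a normalization, with choices made so that the result is exactly equivariant.

**Proposition 4.1.** *Let $m<n/2$ and $\varepsilon=1/2-m/n$. There is a symmetric $(m,0)$-robust estimator of location which is computed exactly by a deterministic two-pass algorithm with memory polynomial in $L$, $\log n$ and $1/\varepsilon$.*

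*Proof.* The first pass finds the minimum and maximum. If they coincide, return their common value. Otherwise put
$$
u_i=\frac{x_i-\min X}{2(\max X-\min X)}\in[0,1).
$$
Let $G$ be the largest denominator of the $u_i$ in lowest terms, and let $k^*$ be the least integer with $2^{k^*}>G^2$. Then $k^*=O(L)$.

The second pass computes $G$. It also maintains the following tables for every level $k$ up to the bound $O(L)$. For each of the first $\lceil2k^3/\varepsilon\rceil$ primes, count the numbers $\lfloor2^ku_i\rfloor$ in each residue class. These tables have polynomial total size.

Estimate the number of points in a dyadic interval of level $k$ by the smallest of its counters. A nonzero integer of absolute value below $2^k$ has at most $k$ prime divisors. Averaging over the primes shows that the estimate is an overcount by at most $\varepsilon n/(2k^2)$.

Let $c(z)=\#\{i:u_i<z\}$. For a multiple $z\in[0,1)$ of $2^{-k^*}$, the interval $[0,z)$ is a disjoint union of dyadic intervals, at most one per level. Adding their estimates gives $\widetilde c(z)$ with
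$$
c(z)\le\widetilde c(z)<c(z)+\varepsilon n .
$$
We have $\widetilde c(0)=0$, and we put $\widetilde c(1)=n$. Bisection finds adjacent grid points $l<l'$ with $\widetilde c(l)\le n/2<\widetilde c(l')$. Thus $c(l)\le n/2$ and $c(l')>m$.

The interval $[l,l')$ contains at most one fraction with denominator at most $G$. Select it if it exists, and otherwise select $l$. Return the selected value in the original units.

The selected value depends only on the multiset of the $u_i$, so the estimator is symmetric and equivariant. For robustness, suppose that at least $n-m$ of the $u_i$ lie in $[a,a']$. We may assume that both endpoints are among the $u_i$. The bounds on $c$ imply $l\le a'$ and $a<l'$. If an endpoint belongs to $[l,l')$, it is the selected value. Otherwise $[l,l')\subset[a,a']$. In both cases the selected value lies in $[a,a']$. □

For $m=\lfloor n/4\rfloor$ and $L=\lceil C\log^5n\rceil$, this estimator needs polylogarithmic memory in two passes. By Theorem 3.1 it needs $\Omega(n/\log^{10}n)$ bits in one pass.

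## 5 Conclusions

We have determined, up to polylogarithmic factors, the memory cost of robustness for order-invariant, equivariant estimators of location in one pass. When the bias factor is polynomially bounded and the word length is a sufficiently large power of $\log n$, the cost is the number of outliers tolerated. Trimming attains it, and no other estimator can do substantially better. The lower bound also holds for estimators of scale. It applies to equivariant regression methods as well whenever their intercept-only version is symmetric and robust in our sense.

For location, polylogarithmic memory becomes possible on giving up order invariance, equivariance or the restriction to one pass.

The lower bound concerns worst-case streams, a uniform bound on the bias, and rational data with at least $C\log^5(nB)$ bits of input and output precision. It does not address coarse numerical approximation, or estimators whose bias is finite for each clean sample but has no uniform bound. We have not tried to optimize the exponents 5 and 10.
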